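\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tightness of the Singleton Bound in Submodule Lattices Depends on the Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ be a finite commutative chain ring of length $s$. We study the lattice schemes formed by complements of a fixed free submodule of rank $m$ in $R^{2m}$. They are equivalent to codes of $m\times m$ matrices, in which the distance is the length of the image of the difference. Over $\F_q[t]/(t^s)$ their Singleton bound is attained for every $m$ and every minimum distance $\delta$. We prove that over $\Z_{2^s}$ no code, linear or not, attains it when $m\geq3$ is odd and $2m-1\leq\delta\leq ms-1$. This happens although, for $q=2$, the two rings have the same Hall numbers and the same linear programming bound. For odd $m$, we also show that only a fraction $O(1/\sqrt m)$ of a binary maximum rank distance code of distance $m-1$ can be lifted to a code of distance $2m-1$ over $\Z_4$. The fraction is exponentially small if the binary code is linear.
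\let\thefootnote\relax\footnotetext{\emph{Key words and phrases}: Modular lattices, submodule codes, rank-metric codes, chain rings, Singleton bound.}
\end{abstract}

\section{Introduction}

In \cite{KK}, subspaces are used as codewords for error correction in random network coding. In \cite{KS}, the lattice of subspaces is replaced by an arbitrary modular lattice, with emphasis on the submodules of $\Z_{p^s}^N$. The same metric on submodules is used in \cite{GR} for physical-layer network coding. Pai and Rajan \cite{PR} call a subset of a modular lattice a \emph{lattice scheme}, and prove a Singleton bound when the lattice is geometric. Their aim is to understand why such a bound is tight in some lattices and weak in others, and they trace the loss in puncturing to the failure of distributivity. They ask for schemes that meet their bound, whether rank-metric and non-binary codes fit the framework, and what happens in non-geometric lattices.

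Over a field, tightness is recovered if one keeps only the complements of a fixed subspace. These are the lifted rank-metric codes of \cite{SKK}, and maximum rank distance (MRD) codes meet the resulting Singleton bound for all parameters \cite{Del,Gab}. In this paper we ask whether the same holds in the basic non-geometric lattices, the submodule lattices over chain rings. We find that the answer depends on the characteristic of the ring.

Let $R$ be a finite commutative chain ring of length $s$ with residue field $\F_q$. Let $A_R(m,\delta)$ be the largest number of $m\times m$ matrices over $R$ such that the image of the difference of any two has length at least $\delta$. The Singleton bound is
\begin{equation}\label{eq:singleton}
A_R(m,\delta)\leq q^{mk},\qquad k=ms-\delta+1 .
\end{equation}
The results are the following.
\begin{enumerate}
\item Equality holds in (\ref{eq:singleton}) for all $m$ and $\delta$ if $R=\F_q[t]/(t^s)$ (Theorem \ref{thm:equal}). If $R=\Z_{p^s}$, it holds up to a factor that depends only on $m$ (Proposition \ref{prop:division}).
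\item The main result is that the inequality is strict for $R=\Z_{2^s}$ whenever $m\geq3$ is odd and $2m-1\leq\delta\leq ms-1$ (Theorem \ref{thm:main}). No linearity is assumed. The basic case has an elementary statement: \emph{for odd $m\geq 3$, among any $4^m$ integer $m\times m$ matrices there are two, $A$ and $B$, with $4\mid\det(A-B)$.} This is false for $m=1$ and $m=2$.
\item For odd $m\geq3$, a code of distance $2m-1$ over $\Z_4$ whose reduction modulo $2$ lies in an MRD code of distance $m-1$ has $O(4^m/\sqrt m)$ words. It has $O(3.58^m)$ words if that MRD code is linear (Theorem \ref{thm:lift}). Here the Singleton bound is $4^m$.
\item The linear programming bound is the same for $\Z_{2^s}$ and $\F_2[t]/(t^s)$ (Proposition \ref{prop:lp}). Thus neither this bound, nor the Hall numbers, nor non-distributivity decides whether (\ref{eq:singleton}) is tight.
\end{enumerate}
The non-existence results concern only $p=2$ and odd $m$. For unrestricted codes the gap that we prove is a factor $1-4^{-m}$.

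MRD codes over rings have been constructed for a different metric, which counts the generators of the image. For that metric they exist over every finite principal ideal ring \cite{KM}; see also \cite{MPP}. For the lattice metric, bounds and some asymptotically optimal constructions are given in \cite{KS,GR}. We know of no earlier proof that (\ref{eq:singleton}) can be strict. A dependence on the characteristic is known for hyperovals in Hjelmslev planes \cite{HL}.

The constructions in item 1) adapt known ideas, namely skew polynomial codes \cite{MP,Sh1} and codes from maximal orders \cite{MO}. The upper bounds use the rank of a matrix indexed by the codewords, as in \cite{BM}, and the special structure of binary MRD codes of distance $m-1$, which is studied for additive codes in \cite{Sh2}. The new ingredient is Lemma \ref{lem:rank}, a lower bound on the rank of a matrix that is skew-symmetric modulo $4$. It is the step that uses $-1\neq1$.

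Section \ref{sec:prelim} collects the facts that we need about lattices and chain rings. Section \ref{sec:schemes} derives (\ref{eq:singleton}) from a bound for arbitrary finite modular lattices and gives the constructions. The non-existence results are proved in Section \ref{sec:main}.

{\it Notations:} $\Z_N$ is the ring of integers modulo $N$, and $M_m(R)$ is the ring of $m\times m$ matrices over $R$, acting on column vectors. The composition length of a module is denoted by $\ell$, and its lattice of submodules by $\Sub$. The identity and all-one matrices are $\mathbf I$ and $\mathbf J$. The rank of an integer matrix is its rank over $\mathbb Q$. We always write $k=ms-\delta+1$, where $1\leq\delta\leq ms$.

\section{Lattices and Chain Rings}\label{sec:prelim}

Let $L$ be a finite modular lattice with least element $O$, greatest element $I$ and height function $h$. Then $h(x\vee y)+h(x\wedge y)=h(x)+h(y)$, and
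\[
d(x,y)=h(x\vee y)-h(x\wedge y)
\]
is a metric \cite{Bir}. A \emph{complement} of $u\in L$ is an element $x$ with $x\wedge u=O$ and $x\vee u=I$. All complements of $u$ have height $h(I)-h(u)$.

\begin{definition}
A finite commutative ring $R$ is a \emph{chain ring of length $s$} if its ideals are $R\supsetneq(\pi)\supsetneq\dots\supsetneq(\pi^s)=0$ for some $\pi\in R$. Its residue field is $R/(\pi)=\F_q$.
\end{definition}

The examples that matter here are $\F_q[t]/(t^s)$ and $\Z_{p^s}$. The lattice $\Sub(R^{2m})$ is modular, with height function $\ell$. For $s\geq2$ it is not geometric, because the join of its atoms is $\pi^{s-1}R^{2m}$.

Every $A\in M_m(R)$ has a Smith form $\mathrm{diag}(\pi^{\nu_1},\dots,\pi^{\nu_m})$ with $0\leq\nu_i\leq s$, and
\[
\ell(\ker A)=\ell(\coker A)=\textstyle\sum_i\nu_i=ms-\ell(\im A).
\]
Two consequences will be used. If $Z$ is a nonsingular matrix over the $p$-adic integers, its kernel on $\Z_{p^s}^m$ has length at most the $p$-adic valuation of $\det Z$. If $Z$ is an integer matrix, then
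\begin{equation}\label{eq:det}
\ell(\ker Z\text{ on }\Z_4^m)\leq1\iff\det Z\not\equiv0\pmod4 .
\end{equation}

A finite $R$-module is isomorphic to $\bigoplus_iR/(\pi^{\lambda_i})$ for a unique partition $\lambda$, called its \emph{type}. The types of a submodule $K\leq R^m$ and of $R^m/K$ determine each other.

\begin{theorem}[Hall; see {\cite[Ch. II]{Mac}}]\label{thm:hall}
Let $R$ be $\F_q[t]/(t^s)$ or $\Z_{p^s}$. In an $R$-module of type $\lambda$, the number of submodules of type $\mu$ with quotient of type $\nu$ depends only on $\lambda,\mu,\nu$ and the size of the residue field.
\end{theorem}

These are the \emph{Hall numbers}. We also need a characterization of the \emph{$n\times n$ grid graph}, whose vertices are the cells of an $n\times n$ array, two cells being adjacent if they share a row or a column.

\begin{theorem}[Shrikhande \cite{Shr}]\label{thm:shr}
Let $n\neq4$. Suppose that a graph on $n^2$ vertices is regular of degree $2n-2$, that adjacent vertices have $n-2$ common neighbors, and that distinct non-adjacent vertices have $2$. Then it is isomorphic to the $n\times n$ grid graph.
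\end{theorem}

\section{Complement Schemes}\label{sec:schemes}

\begin{definition}
Let $u$ be an element of a finite modular lattice $L$. A \emph{complement scheme} for $u$ is a set of complements of $u$.
\end{definition}

The puncturing argument of \cite{KK,KS,PR} takes the following form for these schemes. The lattice need not be geometric.

\begin{proposition}[Singleton bound]\label{prop:singleton}
Let $C$ be a complement scheme for $u$ with minimum distance at least $2\delta$. Let $w\geq u$ have height $h(I)-\delta+1$. Then $|C|$ is at most the number of complements of $u$ in the interval $[O,w]$.
\end{proposition}
\begin{IEEEproof}
Let $x\in C$. By modularity $(x\wedge w)\vee u=(x\vee u)\wedge w=w$, so $x\wedge w$ is a complement of $u$ in $[O,w]$. Since $x\vee w=I$, its height is $h(x)-\delta+1$. If $x,y\in C$ and $x\wedge w=y\wedge w$, then $d(x,y)=2\big(h(x)-h(x\wedge y)\big)\leq2\delta-2$. Hence $x=y$.
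\end{IEEEproof}

\begin{example}
Take the product of $N$ lattices of height two, each with $Q+1$ atoms, and let $u$ be an atom in every factor. The complements of $u$ are the words of length $N$ over $Q$ letters, and $d$ is twice the Hamming distance. Proposition \ref{prop:singleton} gives the classical bound $Q^{N-\delta+1}$.
\end{example}

\begin{example}
Let $L=\Sub(R^m\oplus R^m)$ and $u=0\oplus R^m$. The complements of $u$ are the graphs $\{(v,Av):v\in R^m\}$ of the matrices $A\in M_m(R)$. The graphs of $A$ and $B$ meet in a copy of $\ker(A-B)$, so their distance is $2\ell(\im(A-B))$. Take $w=K\oplus R^m$ with $\ell(K)=k$. The complements of $u$ in $[O,w]$ are the graphs of the homomorphisms $K\to R^m$, and there are $|K|^m=q^{mk}$ of them. This proves (\ref{eq:singleton}). For $s=1$ it is the Singleton bound for the rank metric, and a code that attains it is MRD.
\end{example}

From now on we work with matrices, and we call $\ell(\im(A-B))$ the distance between $A$ and $B$. A code has minimum distance at least $\delta$ if and only if $\ell(\ker(A-B))<k$ for all distinct codewords $A,B$.

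\begin{theorem}\label{thm:equal}
If $R=\F_q[t]/(t^s)$, then $A_R(m,\delta)=q^{mk}$ for all $m$ and $\delta$.
\end{theorem}
\begin{IEEEproof}
Let $F=\F_{q^m}$ and $V=F[t]/(t^s)\cong R^m$. Let $\sigma$ be the $q$-th power map of $F$, acting on the coefficients of elements of $V$. The norm $z\,\sigma(z)\cdots\sigma^{m-1}(z)$ of $z=1+ct^j$ is congruent to $1+\mathrm{Tr}(c)t^j$ modulo $t^{j+1}$, and the trace $F\to\F_q$ is onto. By successive approximation, there is a $\theta\in1+tV$ of norm $1+t$.

Let $\mathcal S=F[x;\sigma]$ be the skew polynomial ring with $xa=\sigma(a)x$. Define a ring homomorphism $\rho:\mathcal S\to\End_R(V)$ by letting $a\in F$ act by multiplication and $x$ by $v\mapsto\theta\sigma(v)$. Then $\rho(x^m-1)$ is multiplication by $t$, so the image of $\rho$ is an $R$-submodule. Modulo $t$ this image contains all maps $\sum_{i<m}a_i\sigma^i$, that is, all of $\End_{\F_q}(F)$. By Nakayama's lemma, $\rho$ is onto.

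Let $f\in\mathcal S$ be nonzero. Division with remainder gives $|\mathcal S/f\mathcal S|\leq q^{m\deg f}$. This group maps onto
\[
\End_R(V)/\rho(f)\End_R(V)\cong(\coker\rho(f))^m .
\]
Therefore $\ell(\ker\rho(f))\leq\deg f$. So the $q^{mk}$ polynomials of degree less than $k$ have distinct images, and these form a code of minimum distance at least $\delta$.
\end{IEEEproof}

Over $\Z_{p^s}$, a nonzero additive code contains a nonzero word killed by $p$, whose image has length at most $m$. For $\delta>m$, nontrivial codes are therefore never additive. Nevertheless, (\ref{eq:singleton}) has the right order of magnitude when $m$ is fixed.

\begin{proposition}\label{prop:division}
For every $m$ there is a $c_m>0$ such that $A_{\Z_{p^s}}(m,\delta)\geq c_m\,p^{mk}$ for all primes $p$ and all $s$ and $\delta$.
\end{proposition}
\begin{IEEEproof}
For any two primes there is a central division algebra of degree $m$ over $\mathbb Q$ that splits at every other prime \cite[\S32]{Rei}. Fix two such algebras for disjoint pairs of primes. Fix a maximal order in each, with a $\Z$-basis. The reduced norm is an integral form of degree $m$ in the $m^2$ coordinates. So there is a $\gamma$, depending only on $m$, with $|\mathrm{Nrd}(z)|\leq(\gamma\|z\|_\infty)^m$ in both orders.

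One of the algebras splits at $p$. The $p$-adic completion of its order is the ring of $m\times m$ matrices over the $p$-adic integers, and $\mathrm{Nrd}$ becomes the determinant \cite[\S17]{Rei}. Take the elements of this order whose coordinates lie in $[0,p^{k/m}/\gamma)$. There are at least $\gamma^{-m^2}p^{mk}$ of them. The difference $z$ of two of them satisfies $0<|\mathrm{Nrd}(z)|<p^k$, so its kernel on $\Z_{p^s}^m$ has length less than $k$.
\end{IEEEproof}

The exact bound can also be reached outside prime characteristic. For $\delta=ms$ it is enough to lift the $q^m$ matrices of a field $\F_{q^m}\subseteq M_m(\F_q)$ arbitrarily. The next example is less obvious.

\begin{example}\label{ex:two}
We show that $A_{\Z_4}(2,3)=16$. Let $\omega=e^{2\pi i/3}$. For $a,b\in\Z[\omega]$, the endomorphism $z\mapsto az+(1-\omega)b\bar z$ of $\Z[\omega]\cong\Z^2$ has determinant $|a|^2-3|b|^2\equiv|a|^2+|b|^2\pmod4$. Take the sixteen pairs
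\[
(0,0),\quad(a,b),\quad(-a,0),\quad(0,-b),\qquad a,b\in\{1,\omega,\omega^2\}.
\]
Their squared Euclidean distances lie in $\{1,2,3,5,6\}$. By (\ref{eq:det}), the corresponding matrices have minimum distance at least $3$ over $\Z_4$.
\end{example}

\section{The Singleton Bound over $\Z_{2^s}$}\label{sec:main}

We begin with $\Z_4$ and $\delta=2m-1$, that is, $k=2$. By (\ref{eq:det}), a code is then a set of matrices with $\det(A-B)\not\equiv0\pmod4$ for $A\neq B$. Modulo $2$, such a difference has rank at least $m-1$. Hence, for $m\geq2$, reduction modulo $2$ is injective on the code. If the code has $4^m$ words, its reduction is a binary MRD code of minimum distance $m-1$.

The first lemma locates the invertible differences in such an MRD code.

\begin{lemma}\label{lem:grid}
Let $m\geq3$ and $n=2^m$. Let $\mathcal M\subseteq M_m(\F_2)$ consist of $n^2$ matrices whose differences have rank at least $m-1$. Then $\mathcal M$ can be arranged in an $n\times n$ array so that, for $A\neq B$, the matrix $A-B$ is invertible exactly when $A$ and $B$ share a row or a column.
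\end{lemma}
\begin{IEEEproof}
Let $E$ be the adjacency matrix of the graph on $\mathcal M$ that joins $A$ and $B$ when $A-B$ is invertible. For a nonzero $v\in\F_2^m$, let $P_v$ be the $0$--$1$ matrix whose $(A,B)$ entry is $1$ when $Av=Bv$. Two distinct nonzero vectors $v,v'$ are linearly independent. So $A\mapsto(Av,Av')$ is injective on $\mathcal M$, and hence is a bijection onto $\F_2^m\times\F_2^m$. It follows that
\[
P_v\mathbf J=n\mathbf J,\qquad P_v^2=nP_v,\qquad P_vP_{v'}=\mathbf J .
\]
The sum $T=\sum_{v\neq0}P_v$ thus satisfies $T\mathbf J=n(n-1)\mathbf J$ and $T^2=nT+(n-1)(n-2)\mathbf J$.

The $(A,B)$ entry of $T$ counts the nonzero vectors in $\ker(A-B)$, so $E=(n-2)\mathbf I+\mathbf J-T$. Substituting, we get
\[
E\mathbf J=(2n-2)\mathbf J,\qquad E^2=(2n-4)\mathbf I+(n-4)E+2\mathbf J .
\]
These are the hypotheses of Theorem \ref{thm:shr}, and $n\geq8$.
\end{IEEEproof}

For a code that lifts $\mathcal M$, the matrix of determinants $\det(A-B)$ is now known modulo $4$, except for signs along the rows and columns of the array. For odd $m$ this matrix is skew-symmetric. The next lemma shows that its rank is then large for every choice of the signs.

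\begin{lemma}[Rank lemma]\label{lem:rank}
Let $P$ be a set of cells of an $n\times n$ array. Let $M$ be an integer matrix indexed by $P$ such that, for all distinct $x,y\in P$:
\begin{enumerate}
\item $M_{xx}\equiv0$ and $M_{xy}\equiv-M_{yx}\pmod4$;
\item $M_{xy}$ is odd if $x$ and $y$ share a row or a column of the array;
\item $M_{xy}\equiv2\pmod4$ otherwise.
\end{enumerate}
Then $|P|\leq2(\rank M+n)$.
\end{lemma}
\begin{IEEEproof}
In this proof, rows and columns are those of the array, intersected with $P$. The ones through $x$ are $\row(x)$ and $\col(x)$.

Let $\Lambda$ be the group of all $\phi\in\Z^P$ that satisfy $M\phi=0$ and have sum $0$ on every column. As $\Lambda$ is defined by linear equations, $\Lambda\cap2\Z^P=2\Lambda$. Thus $W=\Lambda/2\Lambda$ is a subspace of $\F_2^P$, and
\[
\dim W\geq|P|-\rank M-n .
\]
It suffices to prove that $\dim W\leq|P|/2$.

\emph{Step 1: two bits at each cell.} Let $\phi\in\Lambda$. Modulo $2$, the entry $(M\phi)_x$ is the sum of $\phi$ over $\row(x)$ plus its sum over $\col(x)$. Hence all row sums of $\phi$ are even. It follows that
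\[
\alpha_x=\frac12\Big(\phi_x+\sum_{y\in\row(x)}M_{xy}\phi_y\Big),\qquad
\beta_x=\frac12\Big(\phi_x-\sum_{y\in\col(x)}M_{xy}\phi_y\Big)
\]
are integers. Let $z_x(\phi)\in\F_2^2$ be the reduction of $(\alpha_x,\beta_x)$. It is additive in $\phi$, so $z_x$ is a linear map on $W$. Give $\F_2^2$ the standard dot product. We claim the following for all $\phi,\phi'\in W$.
\begin{itemize}
\item[(a)] $\phi_x=z_x(\phi)\cdot z_x(\phi)$ in $\F_2$.
\item[(b)] The sum of $z_x(\phi)\cdot z_x(\phi')$ over any row, and over any column, is $0$.
\item[(c)] If $\phi$ vanishes modulo $2$ on $\col(x)$, then $z_x(\phi)=0$.
\end{itemize}
To check these, take representatives in $\Lambda$.

For (a), let $Y$ be the set of cells of $P$ outside $\row(x)\cup\col(x)$. From $M\phi=0$, $M_{xx}\equiv0$ and hypothesis 3),
\[
2(\alpha_x-\beta_x)\equiv-\sum_{y\in Y}M_{xy}\phi_y\equiv2\sum_{y\in Y}\phi_y\pmod4 .
\]
The sums of $\phi$ over $P$, over $\row(x)$ and over $\col(x)$ are even, so $\sum_{y\in Y}\phi_y\equiv\phi_x\pmod2$. Hence $\alpha_x+\beta_x\equiv\phi_x\pmod2$, which is (a).

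For (b), write $\alpha'_x,\beta'_x$ for the integers attached to $\phi'$. With $x$ and $y$ running over one row, hypothesis 1) gives
\[
2\sum_x(\alpha_x\phi'_x+\alpha'_x\phi_x)=2\sum_x\phi_x\phi'_x+\sum_{x,y}(M_{xy}+M_{yx})\phi'_x\phi_y\equiv2\sum_x\phi_x\phi'_x\pmod4 .
\]
On the other hand, since $\beta_x\equiv\alpha_x+\phi_x$,
\[
z_x(\phi)\cdot z_x(\phi')\equiv\alpha_x\phi'_x+\alpha'_x\phi_x+\phi_x\phi'_x\pmod2 .
\]
This proves (b) for rows. For columns, exchange the roles of $\alpha$ and $\beta$ and replace $M$ by $-M$.

For (c), write $\phi_y=2\psi_y$ on $\col(x)$. Then $\beta_x\equiv\sum_{y\in\col(x)}\psi_y\pmod2$, and this sum is $0$ by the definition of $\Lambda$. By (a), $\alpha_x$ is even too.

\emph{Step 2: orthogonality along rows.} Number the columns $1,\dots,n$. Let $W_j^+$ be the subspace of $W$ that vanishes on the columns before $j$. Let $W_j^-$ be the subspace that vanishes on the columns after $j$. For a cell $x$ in column $j$, put
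\[
U_x^+=z_x(W_j^+),\qquad U_x^-=z_x(W_j^-).
\]
Let $\phi\in W_j^+$ and $\phi'\in W_j^-$. By (c), at every cell $y\neq x$ of $\row(x)$, one of $z_y(\phi)$ and $z_y(\phi')$ is zero. By (b) for this row, $z_x(\phi)\cdot z_x(\phi')=0$. So $U_x^+$ and $U_x^-$ are orthogonal subspaces of $\F_2^2$, and
\begin{equation}\label{eq:two}
\dim U_x^++\dim U_x^-\leq2 .
\end{equation}

\emph{Step 3: isotropy along columns.} Let $\bar U_x=U_x^+/(U_x^+\cap(U_x^+)^\perp)$, on which the dot product is nondegenerate. The maps $z_x$ induce a linear map
\[
W_j^+\longrightarrow\bigoplus_{x\text{ in column }j}\bar U_x .
\]
By (b) for column $j$, its image is orthogonal to itself, and so has at most half the dimension of the target. If $\phi$ is in its kernel, then $z_x(\phi)\cdot z_x(\phi)=0$ throughout column $j$. By (a), this gives $\phi\in W_{j+1}^+$. Therefore
\[
\dim W_j^+-\dim W_{j+1}^+\leq\frac12\sum_{x\text{ in column }j}\dim U_x^+ .
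\]
Here $W_1^+=W$ and $W_{n+1}^+=0$. Summing over $j$ gives $\dim W\leq\frac12\sum_{x\in P}\dim U_x^+$. Reversing the order of the columns gives $\dim W\leq\frac12\sum_{x\in P}\dim U_x^-$. Adding the two inequalities and using (\ref{eq:two}), we obtain $2\dim W\leq|P|$.
\end{IEEEproof}

\begin{remark}
Skew-symmetry cannot be dropped. On the full array, the symmetric matrix $2\,\mathbf J\otimes\mathbf J-\mathbf I\otimes\mathbf J-\mathbf J\otimes\mathbf I$ has zero diagonal and satisfies 2) and 3), but its rank is less than $2n$.
\end{remark}

We now compare Lemma \ref{lem:rank} with upper bounds on the rank of the matrix of determinants.

\begin{theorem}\label{thm:lift}
Let $m\geq3$ be odd. Let $C\subseteq M_m(\Z_4)$ have minimum distance at least $2m-1$. Suppose that its reduction modulo $2$ is contained in an MRD code $\mathcal M\subseteq M_m(\F_2)$ of minimum distance $m-1$. Then
\[
|C|\leq2\binom{2m}{m}+2^{m+1}.
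\]
If $\mathcal M$ is $\F_2$-linear, then also $|C|\leq10\kappa^m$, where $\kappa=9/2^{4/3}<3.58$.
\end{theorem}
\begin{IEEEproof}
Represent the codewords by integer matrices, and put $M_{AB}=\det(A-B)$. By Lemma \ref{lem:grid}, we may regard $C$ as a set of cells of a $2^m\times2^m$ array. Since $m$ is odd, $M$ is skew-symmetric. For $A\neq B$, the entry $M_{AB}$ is odd exactly when $A$ and $B$ share a row or a column. Otherwise it is congruent to $2$ modulo $4$, by (\ref{eq:det}). So $M$ satisfies the hypotheses of Lemma \ref{lem:rank}.

The Laplace expansion writes $\det(A-B)$ as a signed sum of products of a minor of $A$ and the complementary minor of $B$. Including the empty minor, there are $\sum_j\binom mj^2=\binom{2m}m$ minors. Thus $M=X^{\mathsf T}QX$, where $Q$ is a signed permutation matrix of order $\binom{2m}m$, and the column of $X$ indexed by $A$ lists the minors of $A$. Hence $\rank M\leq\binom{2m}m$, and Lemma \ref{lem:rank} gives the first bound.

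Now let $\mathcal M$ be linear, so that $\mathcal M\cong\F_2^{2m}$. Let $r$ be the rank of $X$ modulo $2$. We estimate $r$ by splitting according to degree, as in \cite{CLP,EG}. A $j\times j$ minor is a polynomial function of degree at most $j$ on $\F_2^{2m}$. Therefore
\[
r\leq\sum_{j\leq2m/3}\binom{2m}j+\sum_{j>2m/3}\binom mj^2\leq2\kappa^m .
\]
The last step uses $\sum_{j\leq a/3}\binom aj\leq(3/2^{2/3})^a$ for $a=2m$ and $a=m$.

Factor $X$ modulo $2$ through $\F_2^r$ and lift the two factors to $\Z$. This gives $X=X_0+2X_1$ with integer matrices $X_0,X_1$ and $\rank X_0\leq r$. The matrix
\[
M'=M-4X_1^{\mathsf T}QX_1=X_0^{\mathsf T}QX+2X_1^{\mathsf T}QX_0
\]
is congruent to $M$ modulo $4$ and has rank at most $2r$. Lemma \ref{lem:rank}, applied to $M'$, gives $|C|\leq8\kappa^m+2^{m+1}\leq10\kappa^m$.
\end{IEEEproof}

Thus the binary Gabidulin code of distance $m-1$ extends in full to $\F_2[t]/(t^2)$ by the proof of Theorem \ref{thm:equal}, while for odd $m$ only an exponentially small part of it extends to $\Z_4$. The main theorem makes no assumption on the reduction of the code.

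\begin{theorem}[Main theorem]\label{thm:main}
Let $m\geq3$ be odd, $s\geq2$ and $2m-1\leq\delta\leq ms-1$. Then
\[
A_{\Z_{2^s}}(m,\delta)\leq(1-4^{-m})\,2^{mk}<2^{mk}=A_{\F_2[t]/(t^s)}(m,\delta).
\]
\end{theorem}
\begin{IEEEproof}
The equality on the right is Theorem \ref{thm:equal}.

First let $s=2$, so that $\delta=2m-1$. A code with $4^m$ words would reduce to an MRD code. Theorem \ref{thm:lift} would then give
\[
1\leq2\cdot4^{-m}\binom{2m}m+2^{1-m}.
\]
The right side equals $7/8$ for $m=3$ and decreases with $m$, a contradiction. So $A_{\Z_4}(m,2m-1)\leq4^m-1$.

In general, put $R=\Z_{2^s}$ and let $C\subseteq M_m(R)$ have minimum distance at least $\delta$. The assumption on $\delta$ says that $0\leq k-2\leq m(s-2)$. Choose integers $0\leq j_i\leq s-2$ with $j_1+\dots+j_m=k-2$, and put $\Delta=\mathrm{diag}(2^{j_1},\dots,2^{j_m})$. The subgroup $M_m(R)\Delta$ has index $2^{m(k-2)}$. So one of its cosets contains at least $|C|/2^{m(k-2)}$ codewords. Write each of them as $A_0+Y\Delta$, with $A_0$ fixed and $Y$ an integer matrix.

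Let $Z$ be the difference of the matrices $Y$ of two distinct codewords. Suppose that $4\mid\det Z$. By (\ref{eq:det}), the kernel of $Z$ on $2^{s-2}R^m\cong\Z_4^m$ has length at least $2$. Since $2^{s-2}R^m\subseteq\im\Delta$, on $R^m$ we have
\[
\ell(\ker Z\Delta)=\ell(\ker\Delta)+\ell(\ker Z\cap\im\Delta)\geq(k-2)+2=k .
\]
This contradicts the minimum distance of $C$. Hence the matrices $Y$ are distinct modulo $4$ and form a code of distance at least $2m-1$ over $\Z_4$. There are at most $4^m-1$ of them, so $|C|\leq2^{m(k-2)}(4^m-1)$.
\end{IEEEproof}

The range of $\delta$ cannot be extended upwards, since the bound is attained for $\delta=ms$. Together with Proposition \ref{prop:division}, the theorem also settles the order of growth in $s$.

\begin{corollary}
Fix an odd $m\geq3$. For all $s\geq2$ and $2m-1\leq\delta\leq ms-1$, the ratio of $A_{\Z_{2^s}}(m,\delta)$ to the Singleton bound lies in $[c_m,1-4^{-m}]$, where $c_m>0$ does not depend on $s$ or $\delta$.
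\end{corollary}

Finally, we check that the linear programming method of \cite{Del73} cannot prove Theorem \ref{thm:main}. Let $R$ be $\F_q[t]/(t^s)$ or $\Z_{p^s}$, and define the type of a matrix to be the type of its image. Let $\chi$ be an additive character of $R$ that is nontrivial on $(\pi^{s-1})$. For $A$ of type $\lambda$, put
\[
Q_\mu(\lambda)=\sum_{B\text{ of type }\mu}\chi(\tr BA).
\]
The linear programming bound is the maximum of $\sum_\lambda a_\lambda$ subject to $a_\lambda\geq0$, $a_\emptyset=1$, $a_\lambda=0$ for $0<|\lambda|<\delta$, and $\sum_\lambda a_\lambda Q_\mu(\lambda)\geq0$ for all $\mu$. The distance distribution of every code of minimum distance at least $\delta$ is feasible.

\begin{proposition}\label{prop:lp}
The numbers $Q_\mu(\lambda)$ are the same for $\Z_{p^s}$ and $\F_p[t]/(t^s)$. In particular, the linear programming bound for $\Z_{p^s}$ is never smaller than $p^{mk}$.
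\end{proposition}
\begin{IEEEproof}
Let $K'\leq R^m$. The sum of $\chi(\tr BA)$ over all $B$ with $K'\subseteq\ker B$ equals $|R^m/K'|^m$ if $\im A\subseteq K'$, and equals $0$ otherwise. Inversion with the M\"obius function $\mathfrak m$ of $\Sub(R^m)$ gives
\[
Q_\mu(\lambda)=\sum_{K'\supseteq\im A}|R^m/K'|^m\sum_{\substack{K\subseteq K'\\R^m/K\text{ of type }\mu}}\mathfrak m(K,K').
\]
Here $\mathfrak m(K,K')=(-1)^jp^{j(j-1)/2}$ if $K'/K\cong\F_p^j$, and $\mathfrak m(K,K')=0$ otherwise. So the inner sum is determined by the Hall numbers of $K'$. The number of $K'\supseteq\im A$ of each type is determined by the Hall numbers of $R^m/\im A$. The first claim now follows from Theorem \ref{thm:hall}. The second follows because the code of Theorem \ref{thm:equal} supplies a feasible point of value $p^{mk}$.
\end{IEEEproof}

\section{Conclusion}

Complement schemes satisfy a Singleton bound in every finite modular lattice, and this bound contains the bounds for non-binary and rank-metric codes. For square matrices over $\F_2[t]/(t^s)$ it is always attained. Over $\Z_{2^s}$ it is not attained for odd $m\geq3$ and $2m-1\leq\delta\leq ms-1$. Both submodule lattices are non-distributive, and they have the same Hall numbers and the same linear programming bound for these schemes. The proof separates them through the identity $\det(B-A)=-\det(A-B)$ modulo $4$.

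Several cases remain open. The proof does not cover odd primes, even $m$, or the distances $3\leq\delta\leq2m-2$. Example \ref{ex:two} shows that the conclusion can fail for $m=2$. We also do not know whether the bounds of Theorem \ref{thm:lift} hold without the assumption that the reduction lies in an MRD code. In particular, it would be interesting to decide whether $A_{\Z_4}(m,2m-1)\leq(4-\varepsilon)^m$ for some $\varepsilon>0$ and all large $m$.

\end{document}
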